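# A Finite-Energy Proof of Convergence for Joint Congestion Control and Load Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the algorithm of Li, Eryilmaz, Ying, and Shroff for networks in which elastic flows adapt their rates while inelastic flows divide fixed rates among several routes. Their main theorem states that, in the fluid model, rates and queue lengths converge to a primal-dual optimum. It assumes an elastic routing matrix of full row rank, a strictly supportable inelastic load, and increasing, strictly concave, twice differentiable utilities. We give a short proof that uses only the Kuhn–Tucker conditions and calculus along a single trajectory. The velocity of the trajectory is shown to be square integrable, which removes the need for an invariance principle and for the theory of discontinuous systems behind it. Under their additional curvature assumption, we also prove the stochastic counterpart directly, with positive recurrence understood as finite mean return time to a compact set.**

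***Index Terms*—Congestion control, heterogeneous traffic, load balancing, primal-dual dynamics, stability.**

## I. Introduction

Since the work of [9] and [12], many network algorithms have been designed as distributed solvers of utility maximization problems, with queue lengths acting as prices. Li, Eryilmaz, Ying, and Shroff [11] applied this method to networks that carry both elastic and inelastic traffic. In their algorithm, elastic sources respond to the backlog on their routes, and inelastic sources move traffic gradually toward their less congested routes. Their main theorem [11, Prop. 2] asserts convergence to an optimum in a fluid model. Its stochastic counterpart [11, Prop. 3] bounds the distance from the optimum under random arrivals.

The argument in [11, App. A] shows that the squared distance to an optimum has nonpositive drift. However, the negative term in that drift involves only the elastic rates, and a further argument is needed to exclude persistent oscillation of the inelastic rates. The standard way to supply it is to regard the algorithm as a projected saddle flow [1] and apply an invariance principle (e.g., [2], [3], [5], [7], and [8]; see [18] for a recent concise treatment). The vector field is discontinuous, so one first establishes uniqueness and continuous dependence of solutions, typically through projected dynamical systems or maximal monotone operators. One then proves that limit sets are invariant and identifies the trajectories on which the drift vanishes.

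Our proof replaces all of these steps by one inequality and one identity. Together they show that the trajectory has finite *energy*, meaning that its squared velocity is integrable. The velocity therefore tends to zero along some sequence of times, and this produces an optimal cluster point.

The closest earlier argument is that of Niederländer [15, Thm. 3.1], who proves finite energy for the Arrow–Hurwicz system without projections and with a strongly convex objective. He uses a classical "Lagrangian identity" to transfer an energy bound from one variable to the other, and so do we. His initial bound concerns the damped variable and comes from the decay of the speed, a second-order estimate. We proceed in the opposite order. The energy of the *undamped* variable is bounded first, by a first-order inequality that is unaffected by the projections. This inequality can be read as a quantitative form of the computation made on the invariant set in [3, Thm. 4.2]. The distance function is that of [1] and [11], and the passage from one cluster point to convergence is the usual Fejér–Opial argument [16].

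This paper provides the following.

- An elementary proof of [11, Prop. 2] under its original assumptions (Assumptions 1–3 below), including convergence of the inelastic rates and the queues. An example shows that the rank assumption cannot simply be deleted.
- A direct proof of [11, Prop. 3] under Assumptions 1–4, with positive recurrence as in Definition 1. The proof of that result is deferred in [11] to the conference version [10]. We have not seen that proof and make no comparison with it.

Section II describes the model. Section III states the algorithms and the results, and Section IV concludes. The two proofs are in Appendices A and B and can be read independently.

## II. System Model and Assumptions

The network has finitely many links, with capacity vector $c$ and queue-length vector $p\ge 0$. Every route contains at least one link. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

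*Inelastic Flows:* Flow $f$ has mean rate $a_f>0$ and a finite set of routes, and it sends at rate $x_{fr}$ on route $r$. The resulting link loads are $Rx$, where $R$ is the 0–1 link-route incidence matrix. For $b\ge0$, let

$$X(b)=\Big\{x\ge 0:\ \sum_r x_{fr}=b_f\ \text{ for all } f\Big\},\qquad X=X(a).$$

*Elastic Flows:* Flow $e$ has one route, a rate $y_e\ge0$, and a utility $U_e$. The resulting link loads are $Ey$, where $E$ is the corresponding incidence matrix. The backlogs on the elastic routes are $q=E^Tp$.

Our $x$ and $y$ are the vectors $\mathbf{x}_{\rm i}$ and $\mathbf{x}_{\rm e}$ of [11]. Inelastic packets are served first at each link. The service order does not affect $p$, so it does not enter the proofs. The assumptions are those of [11].

*Assumption 1:* The matrix $E$ has full row rank.

*Assumption 2:* Some $x\in X$ satisfies $Rx<c$ in every coordinate.

*Assumption 3:* Each $U_e$ is increasing, strictly concave, and twice differentiable on $[0,\infty)$. To include utilities such as $\log y$, we also allow the domain $(0,\infty)$ when $U_e'(0+)=\infty$.

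*Assumption 4:* The functions $|U_e''|$ and $|((U_e')^{-1})'|$ are defined on $(0,\infty)$. On each compact subinterval, they are bounded above and away from zero.

Assumption 4 is used only in the stochastic model. It is printed in [11] without the absolute values, which are needed because both derivatives are negative. It implies that $U_e'$ takes every positive value, so that $U_e'(0+)=\infty$.

*Definition 1 (Stability and Recurrence):* In slotted time, the network is *stable* if

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|p[t]\|<\infty .$$

The Markov chain $(p[t],x[t])$ is *positive recurrent* if there is a compact set $\Gamma$ such that $\tau=\min\{t\ge1:(p[t],x[t])\in\Gamma\}$ has finite mean from every initial state, and this mean is bounded over initial states in $\Gamma$.

## III. Joint Congestion Control and Load Balancing

We treat the fluid model first and then turn to random arrivals.

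### A. Fluid Model

**Fluid Network Optimization (FNO) Problem:**

$$\max_{y\ge0,\ x\in X}\ \sum_e U_e(y_e)\qquad\text{s.t.}\quad Ey+Rx\le c. \tag{1}$$

We call $(y^*,x^*,\alpha)$ an *optimal triple* if $(y^*,x^*)$ solves (1) and $\alpha\ge0$ is a Lagrange multiplier for the capacity constraints. We recall the standard optimality conditions.

*Proposition 1:* Under Assumptions 2 and 3, an optimal triple exists and $y^*$ is unique. A triple with $y^*\ge0$, $x^*\in X$, and $\alpha\ge0$ is optimal if and only if $\beta:=(U_e'(y_e^*))_e$ is finite and

$$\langle E^T\alpha-\beta,\ y-y^*\rangle\ge0\qquad\forall\,y\ge0, \tag{2}$$

$$\langle R^T\alpha,\ x-x^*\rangle\ge0\qquad\forall\,x\in X, \tag{3}$$

$$\langle c-Ey^*-Rx^*,\ p-\alpha\rangle\ge0\qquad\forall\,p\ge0. \tag{4}$$

*Proof:* The feasible set is compact. The objective, extended to the boundary by its limits, is upper semicontinuous and is strictly concave in $y$ where finite. Assumption 2, with $y>0$ small, gives a strictly feasible point of finite value. Hence an optimum exists and $y^*$ is unique. By the Kuhn–Tucker theorem [17, Thms. 28.2 and 28.3], a concave program with finite value and a strictly feasible point has a multiplier, and its optimal triples are the saddle points of its Lagrangian. Here the Lagrangian is $\sum_eU_e(y_e)+\langle p,c-Ey-Rx\rangle$, and (2)–(4) are its first-order conditions in $y$, $x$, and $p$. ∎

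For $u\ge0$, let $(v)^+_u$ equal $0$ when $u=0$ and $v<0$, and equal $v$ otherwise.

**Fluid Algorithm of [11]:**

- Queue at link $l$:
$$\dot p_l=\big((Ey+Rx-c)_l\big)^+_{p_l}. \tag{5}$$
- Rate of elastic flow $e$:
$$y_e=(U_e')^{-1}(q_e). \tag{6}$$
- Rates of inelastic flow $f$:
$$\dot x_{fr}=\big(\bar q_f-(R^Tp)_{fr}\big)^+_{x_{fr}}, \tag{7}$$
where $\bar q_f(t)$ is chosen so that $\sum_r\dot x_{fr}=0$, and $x(0)\in X$.

A *trajectory* is a nonnegative, locally absolutely continuous pair $(p,x)$ on $[0,\infty)$ for which (6) is defined at all times and (5) and (7) hold almost everywhere. As in [11], the trajectory is taken as given. We do not assume that it is unique.

*Proposition 2:* Under Assumptions 1–3, every trajectory satisfies $x(t)\in X$ for all $t$, and

$$\lim_{t\to\infty}(y(t),x(t),p(t))=(y^*,x^*,\alpha)$$

for some optimal triple. In particular, the route backlogs $E^Tp$ and $R^Tp$ converge to the optimal route prices $E^T\alpha$ and $R^T\alpha$. Moreover, for every optimal triple, the distance from $(x(t),p(t))$ to $(x^*,\alpha)$ is nonincreasing.

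*Proof:* See Appendix A. ∎

*Remark:* The proof uses Assumption 1 only to write $R=ES$ for some matrix $S$. It therefore suffices that each inelastic route be a linear combination of elastic routes.

Some such condition is needed. Take two consecutive links of capacity $2$, both used by one elastic flow with utility $2\log y$. Add an inelastic flow of rate $2$ with two routes, one through each of these links. Give all other links on those routes capacity $3$ and empty queues. Assumptions 2 and 3 hold, yet

$$y=1,\qquad p_{1,2}=1\pm\tfrac12\sin t,\qquad x_{1,2}=1\pm\tfrac12\cos t$$

solves (5)–(7) with $\bar q=1$. Oscillations of this kind are familiar in multipath routing [8], [13].

### B. Stochastic Model

Time is now slotted. The inelastic arrival vectors $A[t]\ge0$ are i.i.d., with mean $a$ and finite second moments. The initial state has finite second moments and is independent of $A[1],A[2],\dots$. Fix $K>0$ and $M>2\max_lc_l$.

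**Stochastic Algorithm of [11]:**

- Queues, with $v^+=\max(v,0)$ taken coordinatewise:
$$p[t+1]=\big(p[t]+Ey[t]+Rx[t]-c\big)^+. \tag{8}$$
- Rate of elastic flow $e$, with $(U_e')^{-1}(0)=\infty$:
$$y_e[t]=\min\big\{M,\ (U_e')^{-1}(q_e[t]/K)\big\}. \tag{9}$$
- Rates of inelastic flow $f$:
$$x_{fr}[t+1]=\big(x_{fr}[t]+\bar q_f[t]-(R^Tp[t])_{fr}\big)^+, \tag{10}$$
where $\bar q_f[t]$ is chosen so that $x[t+1]\in X(A[t+1])$.

This algorithm corresponds to the utilities $KU_e$. Their optimal elastic rates are still $y^*$, and their optimal elastic route prices are $K\beta$.

*Proposition 3:* Under Assumptions 1–4, the network is stable and $(p[t],x[t])$ is positive recurrent, in the sense of Definition 1. There are constants $B,\kappa>0$, and for each $\sigma>0$ a constant $\epsilon>0$, all independent of $K$, such that

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|q[t]-K\beta\|\le\frac{B+\epsilon\sigma K}{\epsilon}, \tag{11}$$

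$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|y[t]-y^*\|^2\le\frac{B}{\kappa K}. \tag{12}$$

*Proof:* See Appendix B. ∎

*Remark 1:* The proof shows that (10) routes traffic at minimum backlog, up to an error that depends on neither $p$ nor $K$. The tolerance of drift arguments to additive errors is well known [14], as is the use of a quadratic function centered at the multiplier [4]. The recurrence argument is Foster's [6].

*Remark 2:* The state space is continuous, and [11] does not define positive recurrence for it. Definition 1 gives the usual notion for an irreducible chain with finitely many states in each bounded set. Irreducibility does not follow from Assumptions 1–4: with constant arrivals, every $(K\alpha,x^*)$ is an absorbing state, and $x^*$ need not be unique.

## IV. Conclusion

The fluid theorem of [11] follows from three integral bounds. The distance function bounds the elastic price errors, these errors bound the energy of the load balancer, and that energy bounds the energy of the queues. The stochastic theorem follows from one drift inequality. We have not considered the virtual-queue and dynamic-routing extensions in [11, Sec. IV].

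## Appendix A
## Proof of Proposition 2

Since $\sum_r\dot x_{fr}=0$, we have $x(t)\in X$ for all $t$.

If $w=(v)^+_u$, then either $w=v$, or $w=u=0>v$. In both cases, $w^2=vw$ and $w(u-\tilde u)\le v(u-\tilde u)$ for every $\tilde u\ge0$. Apply this to (5) and (7) and sum over coordinates. The terms containing $\bar q_f$ vanish because the total rate of each flow is fixed. Thus, at almost every time, for all $\tilde p\ge0$ and $\tilde x\in X$,

$$\langle\dot p,p-\tilde p\rangle\le\langle Ey+Rx-c,\ p-\tilde p\rangle,\qquad \langle\dot x,x-\tilde x\rangle\le-\langle R^Tp,\ x-\tilde x\rangle, \tag{13}$$

$$\|\dot p\|^2=\langle Ey+Rx-c,\ \dot p\rangle,\qquad \|\dot x\|^2=-\langle R^Tp,\ \dot x\rangle. \tag{14}$$

*Step 1: The price error is square integrable.* Take any optimal triple and put

$$V=\tfrac12\|p-\alpha\|^2+\tfrac12\|x-x^*\|^2.$$

Use (13) with $(\tilde p,\tilde x)=(\alpha,x^*)$, and add the nonnegative quantities (2)–(4) to the right side. The terms containing $R$ cancel, leaving

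$$\dot V\le\langle q-\beta,\ y-y^*\rangle=-\sum_e|q_e-\beta_e|\,|y_e-y_e^*|. \tag{15}$$

The equality holds because $q_e=U_e'(y_e)$, $\beta_e=U_e'(y_e^*)$, and $U_e'$ is decreasing. Hence $V$ is nonincreasing, and $p$ and $q$ are bounded.

Along the trajectory, $|q_e-\beta_e|\le C|y_e-y_e^*|$ for some constant $C$. Near $y_e^*$ this holds because $U_e'$ is differentiable at $y_e^*$, and elsewhere it holds because $q_e$ is bounded. Therefore (15) gives

$$\int_0^\infty\|q-\beta\|^2\,dt\le C\,V(0). \tag{16}$$

*Step 2: The energy is finite.* By Assumption 1, $R=ES$ for some matrix $S$, so $R^Tp=S^Tq$. By (14),

$$\begin{aligned}\|\dot x\|^2&=-\langle S^T(q-\beta),\dot x\rangle-\langle\beta,S\dot x\rangle\\ &\le\tfrac12\|\dot x\|^2+\tfrac12\|S^T(q-\beta)\|^2-\frac{d}{dt}\langle\beta,Sx\rangle .\end{aligned} \tag{17}$$

Move $\frac12\|\dot x\|^2$ to the left and integrate. Since $x$ is bounded, (16) yields $\int_0^\infty\|\dot x\|^2dt<\infty$.

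Next, (14) and the product rule give the Lagrangian identity

$$\|\dot p\|^2=\|\dot x\|^2+\frac{d}{dt}\langle Rx-c,\ p\rangle+\langle y,\dot q\rangle. \tag{18}$$

Because $(U_e')^{-1}$ is continuous and decreasing,

$$\int_0^Ty_e\dot q_e\,dt=\int_{q_e(0)}^{q_e(T)}(U_e')^{-1}(s)\,ds\le y_e(0)\big(q_e(T)-q_e(0)\big).$$

The integral over $[0,T]$ of each term on the right of (18) is thus bounded above uniformly in $T$. Hence $\int_0^\infty\|\dot p\|^2dt<\infty$.

*Step 3: The trajectory converges.* The function $\|q-\beta\|^2+\|\dot x\|^2+\|\dot p\|^2$ is integrable, so it tends to zero along some times $t_n\to\infty$ at which (13) holds. Passing to a subsequence, let $(p(t_n),x(t_n))\to(\hat p,\hat x)$, where $\hat p\ge0$ and $\hat x\in X$.

Then $E^T\hat p=\beta$, so $(y^*,\hat x,\hat p)$ satisfies (2). Also $y(t_n)\to y^*$ by (6), and the limits of the two inequalities in (13) are (4) and (3) for this triple. It is therefore optimal.

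Center $V$ at this triple. By Step 1, $V$ is nonincreasing, and $V(t_n)\to0$. Hence $(p(t),x(t))\to(\hat p,\hat x)$. It follows that $q(t)\to\beta$ and, by (6), that $y(t)\to y^*$. ∎

## Appendix B
## Proof of Proposition 3

Fix an optimal triple. Since $U_e'(0+)=\infty$, we have $y^*>0$, and (2) gives $E^T\alpha=\beta$. Feasibility gives $y_e^*<M$.

Unprimed, primed, and doubly primed variables refer to slots $t$, $t+1$, and $t+2$. We write $\mathbb E_t$ for expectation given the states up to slot $t$. Note that $p'$ and $y'$ are determined by $(p,x)$. The letter $C$ denotes constants that depend only on the network, $M$, and the arrival moments. Put

$$N=\sum_{f,r}x_{fr},\qquad d=Ey+Rx-c,\qquad Q=\tfrac12\|p-K\alpha\|^2,\qquad D=\langle q-K\beta,\ y^*-y\rangle .$$

Then $\|p'-p\|\le\|d\|\le C(1+N)$. Also, $N'=\sum_fA'_f$ is independent of the states up to slot $t$.

*Step 1: The routing error.* Define $u\in X(A')$ by $u_{fr}=A'_fx^*_{fr}/a_f$, so that $\mathbb E_tu=x^*$. By (3), $x^*$ uses only routes that are cheapest for their flow at prices $\alpha$. The same is true of $u$, and hence $\langle R^T\alpha,x'-u\rangle\ge0$.

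Apply the scalar inequality $(v-v^+)(v^+-\tilde u)\ge0$, valid for $\tilde u\ge0$, to (10) and sum over coordinates. The terms containing $\bar q_f$ vanish, so

$$\langle R^Tp,\ x'-u\rangle\le\langle x-x',\ x'-u\rangle .$$

Combining the two inequalities gives

$$\langle p'-K\alpha,\ R(x'-u)\rangle\le\langle x-x'+R^T(p'-p),\ x'-u\rangle\le C(1+N+N')N'.$$

Taking conditional expectations, we obtain

$$\mathbb E_t\langle p'-K\alpha,\ R(x'-x^*)\rangle\le C(1+N). \tag{19}$$

*Step 2: The drift.* Taking positive parts does not increase the distance to $K\alpha\ge0$. Using this in (8), and then applying (4) at the point $p'/K$, we get

$$\begin{aligned}Q''-Q'&\le\langle p'-K\alpha,\ d'\rangle+\tfrac12\|d'\|^2\\ &\le-D'+\langle p'-K\alpha,\ R(x'-x^*)\rangle+\tfrac12\|d'\|^2.\end{aligned}$$

By (19), $\mathbb E_tQ''-Q'\le C_0(1+N)-D'$ for a constant $C_0>0$ independent of $K$. Let

$$W=Q'+(C_0+1)N,$$

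which is a nonnegative continuous function of the state $(p,x)$. With $B=C_0+(C_0+1)\sum_fa_f$, we have

$$\mathbb E_tW'-W\le B-D'-N. \tag{20}$$

Taking expectations and summing over $t$ yields

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E D[t]\le B. \tag{21}$$

*Step 3: The two bounds.* By (9), $y_e$ is a nonincreasing function of $q_e/K$. It equals $y_e^*$ at $\beta_e$ and is strictly decreasing near that point. In particular,

$$D=\sum_e|q_e-K\beta_e|\,|y_e-y_e^*|.$$

Let $n$ be the number of elastic flows. If $\|q-K\beta\|>\sigma K$, then some $e$ has

$$|q_e-K\beta_e|\ge\|q-K\beta\|/\sqrt n>\sigma K/\sqrt n.$$

For this $e$, we have $|y_e-y_e^*|\ge\delta$, where $\delta>0$ depends on $\sigma$ but not on $K$. With $\epsilon=\delta/\sqrt n$, it follows that in every state

$$D\ge\epsilon\big(\|q-K\beta\|-\sigma K\big). \tag{22}$$

Next, for some $\kappa>0$ independent of $K$,

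$$|q_e/K-\beta_e|\ge|U_e'(y_e)-U_e'(y_e^*)|\ge\kappa|y_e-y_e^*|.$$

The first inequality is an equality unless $y_e=M$, in which case $q_e/K\le U_e'(M)<\beta_e$. The second holds near $y_e^*$ because $U_e''(y_e^*)\ne0$. It holds on the rest of $(0,M]$ because $U_e'$ is strictly decreasing and $|y_e-y_e^*|\le M$. Therefore

$$D\ge\kappa K\|y-y^*\|^2. \tag{23}$$

Substituting (22) and (23) into (21) proves (11) and (12).

*Step 4: Stability and recurrence.* By Assumption 1, $E$ has no zero row, so $p_l\le\|q\|$ for every link $l$. Stability now follows from (11).

Let $\Gamma$ be the closed set of states at which $D'+N\le B+1$. It is bounded, by (22) and the inequality $p_l\le p'_l+c_l\le\|q'\|+c_l$. By (20), the drift of $W$ is at most $B$ everywhere and at most $-1$ outside $\Gamma$. Starting from a fixed state and summing up to time $\min(\tau,T)$, with $T\ge1$, we obtain

$$0\le\mathbb E\,W[\min(\tau,T)]\le W[0]+B-\big(\mathbb E\min(\tau,T)-1\big).$$

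Letting $T\to\infty$ gives $\mathbb E\tau\le W[0]+B+1$. This is finite for every initial state and bounded on $\Gamma$. ∎
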